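\documentclass{article}
\usepackage[margin=26mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}

\title{The Friction Needed for Uniform-in-Time Strong Approximation of Kinetic Langevin Dynamics Without Gradient Lipschitz Continuity -- the Strongly Convex Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

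\begin{document}
\maketitle

\begin{abstract}
In this article we ask how large the friction $\gamma$ must be for the kinetic Langevin diffusion to be approximated pathwise, uniformly in time, from $N$ observations of its Brownian motion per unit of time. The potential is strongly convex and its Hessian grows at most like $|x|^l$. For initial data with exponentially integrable energy, an explicit algorithm has error $\mathcal O(1/N)$ in position and $\mathcal O(\gamma/N)$ in velocity. It needs a large constant friction if $l<2$, and a friction of order $(\log N)^{l/4}$ if $l\ge2$. In dimension $d\ge2$ we show that neither the threshold $2$ nor the exponent $l/4$ can be improved. For each $\alpha>0$ we construct a potential with $l=2$ for which every method, adaptive or not, has long-time phase-space error at least $e^{-C\gamma^2}N^{-\alpha}$, for all $\gamma\ge1$. For $l>2$ and any given diverging friction of order $o((\log N)^{l/4})$, we construct a potential that admits no polynomial rate. The lower bounds concern the strong error, and not the distance between laws.
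\end{abstract}

\section{Introduction}
Consider the task of sampling from
\[
\mu_\beta(\mathrm d\theta)\propto e^{-\beta u(\theta)}\,\mathrm d\theta,
\]
where $\beta>0$ and $u:\R^d\to\R_+$ is strongly convex. This measure is invariant for the overdamped Langevin equation $\mathrm dL_t=-\nabla u(L_t)\,\mathrm dt+\sqrt{2/\beta}\,\mathrm dB_t$. Two solutions driven by the same Brownian motion approach each other exponentially fast, however quickly $\nabla u$ grows. Discretization errors are therefore forgotten, and tamed algorithms satisfy error bounds that are uniform in time \cite{TULA}.

The kinetic (underdamped) Langevin equation with friction $\gamma$ is
\begin{equation}\label{sde}
\mathrm d\theta_t=V_t\,\mathrm dt,\qquad
\mathrm dV_t=-\gamma V_t\,\mathrm dt-\nabla u(\theta_t)\,\mathrm dt+\sigma\,\mathrm dB_t,\qquad \sigma:=\sqrt{2\gamma/\beta}.
\end{equation}
The process $X_t:=(\theta_t,V_t)$ has invariant measure $\pi_\beta\propto e^{-\beta(u(\theta)+|v|^2/2)}$. When $\nabla u$ is Lipschitz, the same argument applies as soon as $\gamma^2$ is of the order of the Lipschitz constant or larger \cite{CCBJ,DR}.

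Johnston, Lytras and Sabanis \cite{JLS} extended this approach to gradients of polynomial growth. They compare two tamed algorithms with step size $\lambda$ to the diffusion of a Moreau--Yosida envelope of $u$. In the worst case this forces a friction of order $\lambda^{-1/5}$ and gives a Wasserstein error of order $\lambda^{1/5}$. They regard the link between friction and accuracy as a technical restriction. The rate has since been raised to $1/4$ in \cite{WZ}, and to one up to logarithms in \cite{LM}. Even in \cite{LM} the friction diverges as $\lambda\to0$, which slows the dynamics down.

The current article determines how far the friction can be lowered in estimates where the algorithm and the diffusion share a Brownian motion, as they do in \cite{JLS,LM}. The divergence can be removed if the Hessian grows at most like $|x|^l$ with $l<2$. For $l\ge2$ and $d\ge2$ it can be reduced to $(\log\frac1\lambda)^{l/4}$, and in the worst case no taming, integrator or adaptive step size reduces it further.

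\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm, $\mathcal L(Z)$ for the law of $Z$, $\|Z\|_{L^p}=(\E|Z|^p)^{1/p}$, and $W_2$ for the Wasserstein distance of order two. The Moreau--Yosida envelope of $u$ is $u_\epsilon(x)=\inf_{x'}\{u(x')+|x-x'|^2/(2\epsilon)\}$. The drift of an It\^o process is the density of its finite variation part. Positive constants $c,C$ may change from line to line.

\section{Overview of main results}
\subsection{Assumptions and the error of interest}
Let $u\in C^2(\R^d)$ be non-negative and put $h:=\nabla u$. Throughout, $\beta>0$ is fixed, $\gamma\ge1$, and $X_0$ is independent of $B$. The first two assumptions are those of \cite{JLS}.

\begin{assumption}\label{A1}
For some $m>0$ and all $x,x'$, one has $\langle h(x)-h(x'),x-x'\rangle\ge2m|x-x'|^2$.
\end{assumption}
\begin{assumption}\label{A2}
For some $L,l>0$ and all $x,x'$, one has $|h(x)-h(x')|\le L(1+|x|+|x'|)^l|x-x'|$.
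\end{assumption}
The third is stronger than the moment condition in \cite{JLS}, and is used only for the upper bound. It holds for deterministic $X_0$ and for $X_0\sim\pi_\beta$.
\begin{assumption}\label{A3}
For some $a_0>0$, one has $\E\exp\big(a_0(u(\theta_0)+|V_0|^2)\big)<\infty$.
\end{assumption}

\begin{definition}\label{def-method}
A \emph{method} knows $u,\gamma,\beta$, the value $X_0$ and a random seed, the last two being jointly independent of $B$. It queries times $t\ge0$ one after another, and each query returns
\[
\Big(B_t,\ \int_0^te^{\gamma s}\,\mathrm dB_s\Big).
\]
It stops after finitely many queries and outputs $\hat X\in\R^{2d}$. All its decisions are measurable functions of what it has seen. It has \emph{resolution} $N\ge1$ if the expected number of queries in every interval of length one is at most $N$. We set
\[
e_T(u,\gamma,N):=\inf\E|X_T-\hat X|,\qquad e_\infty(u,\gamma,N):=\liminf_{T\to\infty}e_T(u,\gamma,N),
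\]
where the infimum is over all methods of resolution $N$.
\end{definition}

These are the Brownian queries of \cite{CLW}. The algorithms tKLMC1 and tKLMC2 of \cite{JLS}, with any taming, have resolution $1+1/\lambda$. Evaluations of $u$ and its derivatives are free.

\subsection{Statement of main results}
The first two theorems hold for every initial law.

\begin{theorem}\label{thm-two}
Let $d\ge2$ and $\alpha>0$. There are a smooth $u$, satisfying Assumptions \ref{A1} and \ref{A2} with $l=2$, and a constant $C$ such that
\[
e_\infty(u,\gamma,N)\ge e^{-C\gamma^2}N^{-\alpha}\qquad\text{for all }\gamma\ge1,\ N\ge1.
\]
If $X_0\sim\pi_\beta$, the same bound holds for $e_T$ whenever $T\ge C(\gamma+\gamma^{-1}\log N)$.
\end{theorem}

\begin{theorem}\label{thm-l}
Let $d\ge2$ and $l>2$. Suppose that $\gamma_k\to\infty$ and $\gamma_k/(\log N_k)^{l/4}\to0$. There is a smooth $u$, depending on these sequences and satisfying Assumptions \ref{A1} and \ref{A2} with exponent $l$, such that
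\[
\limsup_{k\to\infty}N_k^{\alpha}\,e_\infty(u,\gamma_k,N_k)=\infty\qquad\text{for every }\alpha>0.
\]
\end{theorem}

The same examples limit the two tools used in \cite{JLS}, namely regularization and contraction. Write $X^x$ for the solution of \eqref{sde} started at $x\in\R^{2d}$.

\begin{corollary}\label{cor}
The potentials above can be chosen with the following further properties.
\begin{enumerate}
\item[(i)] Theorem \ref{thm-two} remains true with $u$ replaced by $u_\epsilon$, for $\epsilon\le c\gamma^{-4}$. Theorem \ref{thm-l} remains true with $u$ replaced by $u_{\epsilon_k}$, if $\epsilon_k\le N_k^{-b}$ for some $b>0$.
\item[(ii)] For the potential of Theorem \ref{thm-two} and every $\gamma\ge1$, there are $x\in\R^{2d}$ and $c_\gamma>0$ such that
\[
\limsup_{x'\to x}\frac{\E|X^x_t-X^{x'}_t|}{|x-x'|}\ge c_\gamma e^{\gamma t}\qquad\text{for all }t\ge0.
\]
\end{enumerate}
\end{corollary}

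For the converse, let $(\bar x_n,\bar Y_n)$ be the iterates of the projected algorithm pKLMC2, defined in \eqref{scheme}, with step size $\lambda$ and radius $r=r_*\sqrt{\log(1/\lambda)}$.

\begin{theorem}\label{thm-up}
Let $d\ge1$ and let Assumptions \ref{A1}--\ref{A3} hold. There are constants $r_*,\gamma_*,\lambda_0,C$, depending only on $u$, $\beta$ and $\mathcal L(X_0)$, with the following property. If $\lambda\le\lambda_0$ and
\[
\lambda^{-1/5}\ge\gamma\ge\begin{cases}\gamma_*,&l<2,\\ \gamma_*(\log\frac1\lambda)^{l/4},&l\ge2,\end{cases}
\]
then for all $n\ge0$
\[
\|\bar x_n-\theta_{n\lambda}\|_{L^2}+\gamma^{-1}\|\bar Y_n-V_{n\lambda}\|_{L^2}\le C\lambda,\qquad
W_2(\mathcal L(\bar x_n),\mu_\beta)\le C\big(\lambda+e^{-m\lambda n/(2\gamma)}\big).
\]
\end{theorem}

\begin{remark}
The bounds match. Let $d\ge2$, $l\ge2$ and $\liminf_N\gamma_N/(\log N)^{l/4}=0$. Then for each $\alpha>0$ some potential with exponent $l$ violates $e_\infty(u,\gamma_N,N)=\mathcal O(N^{-\alpha})$. To see this, pass to a subsequence on which the ratio tends to zero and $\gamma_N$ is bounded or divergent. Use Theorem \ref{thm-two} with $\alpha/2$ if $l=2$ or $\gamma_N$ is bounded, and Theorem \ref{thm-l} otherwise.
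\end{remark}

\begin{remark}
Theorems \ref{thm-two} and \ref{thm-l} give no lower bound on the distance between the law of an algorithm and $\pi_\beta$. They limit what can be proved by driving the algorithm and the diffusion with the same noise. We do not track the dependence of the constants on the dimension.
\end{remark}

\subsection{Overview of contributions and comparison with existing literature}
The closest upper bounds are those of Lytras and Mertikopoulos \cite{LM}, under Assumptions \ref{A1} and \ref{A2}. They showed that a polylogarithmic friction suffices. For their exponential scheme the required power of $\log(1/\lambda)$ is at least $1+l/2$, and the error is of order $\lambda$ up to further logarithms. Theorem \ref{thm-up} lowers the power to $l/4$, or to zero when $l<2$, and removes the logarithms from the position error. We use the same twisted norm as \cite{LM}. Projection as a stabilization comes from \cite{BIK}. Exponential moments of a local Lipschitz constant along the path are used in \cite{HJ,DW} on bounded time intervals; see \cite{Mon26} for long-time contraction without global dissipativity.

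The main contribution is the lower bound. For Lipschitz gradients, Monmarch\'e \cite{Mon23} found the sharp friction for almost sure contraction in a fixed norm. Failure of such a contraction does not by itself prevent accurate approximation in mean, as the case $l<2$ shows. Cao, Lu and Wang \cite{CLW} proved a lower bound of order $N^{-3/2}$ for \eqref{sde} on a bounded interval, caused by limited access to $\nabla u$. The equations with no polynomial rate in \cite{JMY,MY} are built for that purpose and are not of Langevin type. We are not aware of a published lower bound on the friction needed for a given strong rate. From \cite{JMY,Yar} we borrow the idea of resampling the noise on an interval that the method has not observed.

Other notions of convergence do survive at fixed friction. Under additional growth conditions, \cite{CCHT} proves uniform-in-time weak rates, and \cite{HL} proves contraction in a weighted transport cost using reflection couplings.

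Our examples rest on shear-induced instability: weak noise of size $\delta$ separates trajectories of an anharmonic oscillator at rate $\delta^{2/3}$. This effect and the scaling behind it are known \cite{PW,BG,Bax}, as is the use of negative moments for two-point motions \cite{BS}. We prove the localized version that we need. The new step is to place such an oscillator, with frequency $K\gamma$, at the tip of a narrow convex wedge. For fixed $K$, Assumption \ref{A2} allows the tip to lie at distance $R\asymp\gamma^{2/l}$, where the diffusion is found with probability at least $e^{-CR^2}$. It escapes at a rate of order at most $\gamma+R^2/\gamma$, while errors grow at rate $K^{2/3}\gamma$. Growth wins for large $K$ when $R\lesssim\gamma$, which is the condition $l\ge2$. The tip matters as long as $R^2\ll\log N$, which is the condition $\gamma\ll(\log N)^{l/4}$.

\section{First remarks and preliminary statements}
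Assumption \ref{A1} implies
\begin{equation}\label{diss}
\langle h(x),x\rangle\ge u(x)+m|x|^2-u(0).
\end{equation}
This gives the drift condition of \cite[Section 3]{MSH} for every $\gamma$, and hence the following result.

\begin{theorem}[\cite{MSH}, Theorem 3.2]\label{ergodic}
Let $u\ge0$ be smooth and strongly convex. For every starting point, and hence for every initial law, $\mathcal L(X_t)\to\pi_\beta$ in total variation.
\end{theorem}

For a random variable $Z\ge0$, an event $\cC$ and $\mu>0$, H\"older's inequality gives
\begin{equation}\label{holder}
\E[Z\one_\cC]\ge\PP(\cC)^{1+1/\mu}\,\E[Z^{-\mu}\one_\cC]^{-1/\mu}.
\end{equation}

\begin{lemma}\label{copies}
Let $(Z,\one_\cC)$ and $(Z',\one_{\cC'})$ be conditionally independent and identically distributed given a $\sigma$-algebra $\cG$. Let $\cU\in\cG$, and let $\hat X\one_\cU$ be $\cG$-measurable. Then
\[
2\,\E|Z-\hat X|\ge\PP(\cU\cap\cC)^{2+2/\mu}\,\E\big[|Z-Z'|^{-\mu}\one_{\cC\cap\cC'}\big]^{-1/\mu}.
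\]
\end{lemma}
\begin{proof}
The variables $|Z-\hat X|\one_\cU$ and $|Z'-\hat X|\one_\cU$ have the same law, so $2\E|Z-\hat X|\ge\E[|Z-Z'|\one_\cU]$. Moreover $\PP(\cU\cap\cC\cap\cC')=\E[\one_\cU\PP(\cC|\cG)^2]\ge\PP(\cU\cap\cC)^2$. Apply \eqref{holder} to this triple intersection.
\end{proof}

\section{A brief study of the noisy quartic oscillator}\label{sec-osc}
Let $W$ be a scalar Brownian motion and let $\xi=(q,p)$ solve
\begin{equation}\label{osc}
\mathrm dq=p\,\mathrm ds,\qquad \mathrm dp=\big(-q^3+\delta^2k(q,p)\big)\,\mathrm ds+\delta\,\mathrm dW,
\end{equation}
where $k(0)=0$ and $k$ is $2\beta$-Lipschitz. Constants in this section depend only on $\beta$.

Let $g$ be the periodic solution of $g''=-g^3$ with $g(0)=1$ and $g'(0)=0$, so that $g^4+2g'^2=1$. Define an amplitude $A>0$ and a phase $\phi$, taken modulo the period of $g$, by
\[
q=Ag(\phi),\qquad p=A^2g'(\phi).
\]
These are smooth coordinates on $\R^2\setminus\{0\}$, and $A^4=q^4+2p^2$. For $\delta=0$ the motion is $\dot A=0$, $\dot\phi=A$. Since $\partial_pA=g'(\phi)/A$, It\^o's formula gives
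\begin{equation}\label{polar}
\mathrm dA=\delta^2b_1\,\mathrm ds+\delta A^{-1}g'(\phi)\,\mathrm dW,\qquad
\mathrm d\phi=(A+\delta^2b_2)\,\mathrm ds+\delta b_3\,\mathrm dW.
\end{equation}
On $\{\frac12\le A\le\frac32\}$ the functions $b_i(A,\phi)$ are bounded by $C$ and are $C$-Lipschitz.

After rescaling and averaging over the phase, the difference of two nearby solutions has generator $\cK:=Q\,\partial_P+2P^2\,\partial_Q^2$. An explicit function exhibits its instability.

\begin{lemma}\label{shear}
There are $\mu\in(0,1)$, $c>0$ and a smooth $f:\R^2\setminus\{0\}\to(0,\infty)$, homogeneous of degree $-\mu$, such that $\cK f\le-cf$.
\end{lemma}
\begin{proof}
Put $\Sigma=P^2+(P+Q)^2$ and $\chi=1-2P^2/\Sigma$. Then $Q\partial_P\log\Sigma=2\chi$ and $\partial_Q^2\log\Sigma=-2\chi/\Sigma$, so
\[
\cK\log\Sigma=2\chi-2\chi(1-\chi)=2\chi^2.
\]
Where $\chi=0$, one has $\cK\chi^2=4P^2(\partial_Q\chi)^2=4$. Both $\chi$ and $\cK\chi^2$ are homogeneous of degree zero. By compactness of the unit circle, $\Upsilon=\frac12\log\Sigma+b\chi^2$ therefore satisfies $\cK\Upsilon\ge c$ for a small $b>0$. For $f=e^{-\mu\Upsilon}$ we get $\cK f=\big(-\mu\cK\Upsilon+2\mu^2(P\partial_Q\Upsilon)^2\big)f$. Since $P\partial_Q\Upsilon$ is bounded, a small $\mu$ suffices.
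\end{proof}

We fix this $\mu$. The next two lemmas say that solutions separate at rate $\delta^{2/3}$, but leave an annulus at a rate of at most $C\delta^2$. Their proofs are in Appendix \ref{app-osc}.

\begin{lemma}\label{separate}
There are $a\in(0,\frac12)$ and $\delta_0\in(0,1)$ such that the following holds for $0<\delta\le\delta_0$. Let $\xi,\xi'$ solve \eqref{osc} with the same $W$, from distinct points of $\cA:=\{|A-1|<a\}$. If $\tau$ is the first time that either leaves $\cA$, then
\[
\E\big[|\xi_s-\xi'_s|^{-\mu}\one_{\{\tau>s\}}\big]\le C\delta^{-1}\big(1+e^{-c\delta^{2/3}s}|\xi_0-\xi_0'|^{-\mu}\big),\qquad s\ge0.
\]
\end{lemma}

\begin{lemma}\label{stay}
After decreasing $\delta_0$ if necessary, the following holds for $0<\delta\le\delta_0$. If $|A_0-1|\le a/4$, then $\xi$ stays in $\cA$ throughout $[0,s]$ with probability at least $ce^{-C\delta^2s}$.
\end{lemma}

\section{A new family of wedge potentials}\label{sec-wedge}
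In this section and the next, $d=2$ and positions are written $x=(y,z)$.

\begin{definition}\label{def-valley}
Let $1\le\gamma\le\Omega$. A potential $u$ has a \emph{$(\gamma,\Omega)$-valley} at $y_0$ if, on the rectangle
\[
D=\{|y-y_0|\le1/\gamma,\ |z|\le2/\Omega\},
\]
its gradient has the form $(h_1(y),h_2(z))$ with
\[
|h_1|\le8\gamma,\qquad h_2(0)=0,\qquad h_2'\ge\tfrac12,\qquad|h_2'(z)-3\Omega^4z^2|\le2.
\]
The \emph{height} of the valley is $u(y_0,0)$.
\end{definition}

Fix a smooth convex $G:\R\to\R_+$ with $G=0$ on $(-\infty,1]$ and $G'=1$ on $[2,\infty)$. Fix a smooth even $w$ with $w(q)=q^4/4$ on $[-2,2]$, with $0\le w''(q)\le3q^2$ everywhere, and with $w''=0$ outside $[-3,3]$. Then $|w'|\le27$. Take sequences indexed by $j\ge0$ such that, for some $L_0$,
\begin{equation}\label{params}
1\le R_j\le S_j\le\frac{R_{j+1}}{128},\qquad 1\le K_j\le K_{j+1}\le K_j+1,\qquad K_j^{l+2}S_j^2\le L_0R_j^l.
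\end{equation}
Put $\omega_j=K_jS_j$ and $\Omega_j=(\sum_{i\le j}\omega_i^4)^{1/4}$. Then $\omega_{j+1}\ge128\,\omega_j$ and $\omega_j\le\Omega_j\le2\omega_j$. Define
\begin{equation}\label{potential}
u(y,z)=\tfrac12(y^2+z^2)+\sum_{j\ge0}G\big(S_j(y-R_j)+w(\omega_jz)\big).
\end{equation}

\begin{lemma}\label{class}
The function \eqref{potential} is smooth. It satisfies Assumption \ref{A1} with $m=\frac12$ and Assumption \ref{A2} with exponent $l$.
\end{lemma}
\begin{proof}
Each term of the sum is a non-decreasing convex function of a convex function, so it is convex. The Hessian of the $j$-th term has norm at most $C\omega_j^2$. This term vanishes near $x$ unless $R_j\le|y|+27K_j|z|\le28K_j|x|$. In that case \eqref{params} gives
\[
\omega_j^2\le L_0(R_j/K_j)^l\le L_0(28|x|)^l.
\]
The $\omega_j$ grow geometrically. Hence the sum is locally finite and $I\le\nabla^2u(x)\le(1+C|x|^l)I$.
\end{proof}

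\begin{lemma}\label{valleys}
For every $j$ and every $\gamma\in[S_j,\Omega_j]$, the function \eqref{potential} has a $(\gamma,\Omega_j)$-valley of height at most $22R_j^2$. The same holds for $u_\epsilon$ if $\epsilon\le\Omega_j^{-4}/600$. These functions are smooth, strongly convex and bounded below by $|x|^2/4$.
\end{lemma}
\begin{proof}
Let $y_0=R_j+4/S_j$ and $D'=\{2\le S_j(y-R_j)\le5,\ |z|\le2/\Omega_j\}\supset D$. On $D'$ we have $y\le6R_j$. For $i>j$ it follows that
\[
w(\omega_iz)/S_i\le54K_i/K_j\le54(1+i-j)\le\tfrac{122}{128}\,128^{i-j}\le R_i-y,
\]
so the $i$-th term vanishes. For $i\le j$ the argument of $G$ is at least $2$, and $|\omega_iz|\le2$. Thus on $D'$
\[
h_1(y)=y+\sum_{i\le j}S_i\in[0,8S_j],\qquad h_2(z)=z+\Omega_j^4z^3.
\]
This is a valley, and its height is at most $\frac12y_0^2+4+y_0\sum_{i<j}S_i\le22R_j^2$.

Next, $\nabla u_\epsilon(x)=\nabla u(\bar x)$, where $\bar x$ is the unique solution of $\bar x+\epsilon\nabla u(\bar x)=x$. In particular $u_\epsilon$ is smooth with Hessian at least $\frac12I$. Also $|x|^2/4\le u_\epsilon\le u$. For $(y,z)\in D$ the equation for $\bar x$ can be solved one coordinate at a time inside $D'$, with $\bar y\in[y-1/S_j,y]$ and $\bar z$ between $0$ and $z$. Hence $\nabla u_\epsilon=(h_1(\bar y),h_2(\bar z))$ on $D$. The derivative of the second component is $h_2'(\bar z)/(1+\epsilon h_2'(\bar z))$. Since $|h_2|\le10\Omega_j$, $h_2'\le13\Omega_j^2$ and $|h_2''|\le12\Omega_j^3$, it differs from $h_2'(z)$ by at most $289\,\epsilon\Omega_j^4\le\frac12$.
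\end{proof}

\section{Approximation in a valley}\label{sec-low}
Let $u\ge|x|^2/4$ be smooth and strongly convex, with a $(\gamma,\Omega)$-valley of height $U$ at $y_0$. Put $K=\Omega/\gamma$. Constants in this section depend only on $\beta$, and the proofs are in Appendix \ref{app-low}.

Write $\theta_t=(y_t,z_t)$ and $\xi_t=(\Omega z_t,\dot z_t)$. While $\theta_t\in D$, the two coordinates of \eqref{sde} decouple. In the time $s=\Omega t$, the process $\xi$ then solves \eqref{osc} with
\begin{equation}\label{rescale}
\delta^2=\frac2{\beta K},\qquad k(q,p)=-\frac\beta2\Big(p+\frac{h_2(q/\Omega)-\Omega q^3}{\gamma}\Big).
\end{equation}
By Definition \ref{def-valley}, $k(0)=0$ and $k$ is $2\beta$-Lipschitz for $|q|\le2$. We extend it to $\R^2$ with the same constant. We take $K\ge K_0$, with $K_0$ so large that $\delta\le\delta_0$. Define the open subsets of phase space
\[
O=\big\{|y-y_0|<\tfrac1{2\gamma},\ |\dot y|<\tfrac12,\ |A(\xi)-1|<\tfrac a4\big\},\qquad
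O'=\big\{|y-y_0|<\tfrac1\gamma,\ \xi\in\cA\big\}.
\]
Points of $O'$ have their position in $D$.

\subsection{Confinement bounds}
\begin{lemma}\label{confine}
One has $\pi_\beta(O)\ge c\,\Omega^{-2}e^{-\beta U}$. From any point of $O$, the solution of \eqref{sde} stays in $O'$ throughout $[0,t]$ with probability at least $ce^{-C\gamma t}$.
\end{lemma}

\subsection{The error of an arbitrary method}
\begin{proposition}\label{main}
If $K_0$ is large enough, then for every initial law and every $N\ge1$
\[
e_\infty(u,\gamma,N)\ge e^{-C\Lambda},\qquad\text{where }\Lambda:=U+\log(2\Omega)+K^{-2/3}\log N.
\]
If $X_0\sim\pi_\beta$, the same bound holds for $e_T$ whenever $T\ge C\Lambda/\gamma$.
\end{proposition}
Theorems \ref{thm-two} and \ref{thm-l} follow from two choices of the sequences in \eqref{params}.

\section{Sampling with the pKLMC2 algorithm}\label{sec-up}
Let $\psi_0(t)=e^{-\gamma t}$ and $\psi_{i+1}(t)=\int_0^t\psi_i(s)\,\mathrm ds$. The exponential integrator of \cite{CCBJ}, on which tKLMC2 is based, is the random map
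\[
\Psi_n(x,v)=\Big(x+\psi_1(\lambda)v-\psi_2(\lambda)h(x)+\sigma\Xi^1_n,\ \ \psi_0(\lambda)v-\psi_1(\lambda)h(x)+\sigma\Xi^0_n\Big),
\]
where $\Xi_n^i=\int_{n\lambda}^{(n+1)\lambda}\psi_i((n+1)\lambda-s)\,\mathrm dB_s$. Introduce a Hilbert norm and the projection onto its ball of radius $r$:
\[
\|(x,v)\|_\gamma^2=|x|^2+|x+2v/\gamma|^2,\qquad\Pi Z=\min\{1,r/\|Z\|_\gamma\}\,Z.
\]
The algorithm pKLMC2 is the sequence $\bar X_n=(\bar x_n,\bar Y_n)$ given by
\begin{equation}\label{scheme}
\bar X_0=\Pi X_0,\qquad\bar X_{n+1}=\Pi\Psi_n(\bar X_n).
\end{equation}
It uses one gradient per step and has resolution $1+1/\lambda$.

In this section Assumptions \ref{A1}--\ref{A3} hold, $1\le\gamma\le\lambda^{-1/5}$, and $r=r_*\sqrt{\log(1/\lambda)}$. The step size is below a threshold that may depend on $r_*$. No constant depends on $\gamma$, $\lambda$ or $n$. The proofs are in Appendix \ref{app-up}.

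\subsection{Moment bounds (pKLMC2)}
Let $\cV(x,v)=2\gamma^{-2}u(x)+\frac14\|(x,v)\|_\gamma^2$.
\begin{lemma}\label{moments}
There are $a_1,a_2,C>0$, independent of $r_*$, such that both $Z_n=X_{n\lambda}$ and $Z_n=\bar X_n$ satisfy
\[
\E e^{a_1\cV(Z_n)}\le C,\qquad
\E\exp\Big(a_2\frac\lambda\gamma\sum_{k=j}^{n-1}\cV(Z_k)\Big)\le Ce^{C(n-j)\lambda/\gamma},\qquad0\le j\le n.
\]
Moreover, every moment of $X_t$ is bounded uniformly in $t$ and $\gamma$.
\end{lemma}

\subsection{Convergence of the pKLMC2 algorithm}
\begin{lemma}\label{lip}
Let $Z=(x,v)$ and $Z'=(x',v')$ have $\|\cdot\|_\gamma$-norm at most $r$, and put $\Gamma=\big(L(1+|x|+|x'|)^l+2m-\gamma^2\big)_+$. Then
\[
\|\Psi_n(Z)-\Psi_n(Z')\|_\gamma\le e^{(\Gamma-m)\lambda/\gamma}\|Z-Z'\|_\gamma.
\]
\end{lemma}

\begin{lemma}\label{local}
Let $r_*^2\ge96/a_1$. Then $\|X_{n\lambda}-\Pi X_{n\lambda}\|_\gamma$ and $\ell_n:=\|\Psi_n(\Pi X_{n\lambda})-X_{(n+1)\lambda}\|_\gamma$ have $L^4$ norm at most $C\lambda^2/\gamma$.
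\end{lemma}
Theorem \ref{thm-up} follows by summing the local errors $\ell_n$.

\appendix
\section{Proofs of Section \ref{sec-osc}}\label{app-osc}
\begin{proof}[\textbf{Proof of Lemma \ref{separate}}]
Let $\bar g$ be the mean of $g^6$ over a period, and put $\eta=(\bar g\delta^2/4)^{1/3}$. Let $P$ be the representative of $\phi-\phi'$ of least absolute value, and set
\[
Q=(A-A')/\eta,\qquad\rho=(P^2+Q^2)^{1/2}.
\]
The noise cancels in $\xi-\xi'$, so by Gronwall's inequality the solutions do not meet before $\tau$. On that time interval
\begin{equation}\label{equiv}
c|\xi-\xi'|\le\rho\le C\eta^{-1}|\xi-\xi'|.
\end{equation}

Put $\vartheta=a+\eta+\rho$. The constants in the $\mathcal O$-terms below do not depend on $a$ or $\delta$. For small $\rho$, Taylor's formula and $g''=-g^3$ give
\[
g'(\phi)/A-g'(\phi')/A'=-g(\phi)^3P+\mathcal O(\vartheta\rho).
\]
The values of each $b_i$ at the two solutions differ by $\mathcal O(\rho)$, and $\delta=2\bar g^{-1/2}\eta^{3/2}$. Thus \eqref{polar} yields
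\begin{equation}\label{PQ}
\begin{aligned}
\mathrm dP&=\eta\big(Q+\mathcal O(\eta\rho)\big)\,\mathrm ds+\eta^{1/2}\,\mathcal O(\eta\rho)\,\mathrm dW,\\
\mathrm dQ&=\eta\,\mathcal O(\eta\rho)\,\mathrm ds+\eta^{1/2}\big(-2\bar g^{-1/2}g(\phi)^3P+\mathcal O(\vartheta\rho)\big)\,\mathrm dW.
\end{aligned}
\end{equation}
Take $f$ from Lemma \ref{shear} and let $f_1=2P^2\partial_Q^2f$. By homogeneity, the derivatives of order $i$ of $f$ and $f_1$ are $\mathcal O(\rho^{-i}f)$. The drift of $f(P,Q)$ is therefore
\[
\eta\big(Q\partial_Pf+\bar g^{-1}g(\phi)^6f_1+\mathcal O(\vartheta f)\big).
\]
Let $J$ be a periodic primitive of $1-g^6/\bar g$. By \eqref{polar} and \eqref{PQ}, the drift of $\eta J(\phi)f_1$ is $\eta AJ'(\phi)f_1+\mathcal O(\eta^2f)$. Since $|A-1|<a$, the process $F=f+\eta J(\phi)f_1$ has drift
\[
\eta\big(\cK f+\mathcal O(\vartheta f)\big).
\]
We can now fix $a$, $\delta_0$ and $\rho_0$ so small that, for $\rho\le\rho_0$, one has $f/2\le F\le2f$ and the drift of $F$ is at most $-c\eta F$.

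Let $\tilde F$ be $F$ times a smooth cutoff in $\rho$ with values in $[0,1]$, equal to one for $\rho\le\rho_0/2$ and to zero for $\rho\ge\rho_0$. In the transition region the drift of $\tilde F$ is $\mathcal O(\eta)$. Indeed, there $(P,Q)$ has drift and quadratic variation rate $\mathcal O(\eta)$, and $\phi$ enters only through $\eta J(\phi)$. So the drift of $\tilde F$ is at most $-c\eta\tilde F+C\eta$ at all times before $\tau$. It\^o's formula for $e^{c\eta s}\tilde F_s$, localization and Fatou's lemma give
\[
\E[\tilde F_s\one_{\{\tau>s\}}]\le e^{-c\eta s}\tilde F_0+C.
\]
Finally $\tilde F\le C\rho^{-\mu}$ and $\rho^{-\mu}\le C(1+\tilde F)$. The claim follows from \eqref{equiv} and $\eta^{-\mu}\le C\delta^{-1}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{stay}}]
Let $\hat g>0$ be the mean of $g'^2$, and let $J$ now be a periodic primitive of $\hat g-g'^2$. For $M>0$ define
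\[
\nu(A)=e^{-M(A-1)^2}-e^{-Ma^2/4},\qquad\Theta=\nu(A)+\delta^2J(\phi)\frac{\nu''(A)}{2A^3}.
\]
By \eqref{polar}, the drift of $\Theta$ in $\cA$ is
\[
\delta^2\Big(\frac{\hat g\,\nu''(A)}{2A^2}+b_1\nu'(A)+\mathcal O_M(\delta^2)\Big).
\]
For $a/4\le|A-1|\le a$ one has
\[
\nu''\ge(M^2a^2/4-2M)e^{-M(A-1)^2},\qquad|\nu'|\le2Ma\,e^{-M(A-1)^2}.
\]
Choose $M$ large and then $\delta_0$ small. The drift is then positive in this range. Also $\Theta<0$ on $\partial\cA$, $\Theta\le2$ on $\cA$, and $\Theta\ge c$ for $|A-1|\le a/4$. Hence the drift is at least $-C\delta^2\Theta$ until the first zero $\tau_0$ of $\Theta$, which precedes the exit from $\cA$. So $e^{C\delta^2s}\Theta_s$, stopped at $\tau_0$, is a submartingale. Taking expectations gives $c\le2e^{C\delta^2s}\PP(\tau_0>s)$.
\end{proof}

\section{Proofs of the lower bounds}\label{app-low}
\begin{proof}[\textbf{Proof of Lemma \ref{confine}}]
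On $O$ the velocity is bounded, and $u\le U+C$ by Definition \ref{def-valley}. The volume of $O$ is $c/(\gamma\Omega)\ge c\,\Omega^{-2}$. The normalizing constant of $\pi_\beta$ is at most $C$, because $u\ge|x|^2/4$. This proves the first claim.

For the second, extend $h_1$ to a Lipschitz function on $\R$ bounded by $8\gamma$, and consider the decoupled system. It agrees with \eqref{sde} until it leaves $O'$, and its two coordinates are independent. By Lemma \ref{stay} and $\delta^2\Omega=2\gamma/\beta$, the process $\xi$ stays in $\cA$ up to time $t$ with probability at least $ce^{-C\gamma t}$.

In the time $t'=\gamma t$, the pair $Y=\gamma(y-y_0)$, $v=\dot y$ solves
\[
\mathrm dY=v\,\mathrm dt',\qquad\mathrm dv=-(v+h_1/\gamma)\,\mathrm dt'+\sqrt{2/\beta}\,\mathrm dW'.
\]
Consider the event that $|Y|<1$ on $[0,1]$ and that $(Y,v)\in(-\frac12,\frac12)^2$ at time $1$. If $h_1=0$, the law of $Y$ has full support among $C^1$ paths with the given initial data. The probability of the event is then positive and lower semicontinuous in the starting point, so it is bounded below on $[-\frac12,\frac12]^2$. Since $|h_1/\gamma|\le8$, Girsanov's theorem and the Cauchy--Schwarz inequality give a lower bound $c$ for general $h_1$. Iterate $\lceil\gamma t\rceil$ times by the Markov property.
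\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{main}}]
Let $n=\lceil C_1\Lambda\rceil$, where $C_1\ge1$ is chosen in Step 4, and put $t_0=T-(n+1)/\gamma$. Assume that $t_0\ge0$ and $\PP(X_{t_0}\in O)\ge\pi_\beta(O)/2$. By Theorem \ref{ergodic} this holds for all large $T$. If $X_0\sim\pi_\beta$, it holds for $T\ge(n+1)/\gamma$.

Let $\cC$ be the event that $X_t\in O'$ throughout $[t_0,T]$. Since $n\ge U+\log(2\Omega)$, Lemma \ref{confine} gives
\[
\PP(\cC)\ge e^{-C_2n},
\]
with $C_2$ independent of $C_1$. Fix a method of resolution $N$.

\emph{Step 1: an unobserved interval.} Divide $[t_0,t_0+1/\gamma]$ into $M=\lceil Ne^{(C_2+3)n}\rceil$ open intervals of length $\tau=1/(\gamma M)$. One of them, $I=(t_-,t_+)$, is queried with probability at most $N/M$. Let $\cU$ be the event that $I$ is not queried. Then
\begin{equation}\label{UC}
\PP(\cU\cap\cC)\ge\tfrac12e^{-C_2n}.
\end{equation}
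Since $M\ge e^{3n}\ge\max\{20,8\Omega^3\}$ and $\log\gamma\le n$, we also have
\begin{equation}\label{tau}
\gamma\tau+14\Omega^2\tau^2\le\tfrac14,\qquad\log(1/\tau)\le\log N+(C_2+5)n.
\end{equation}

\emph{Step 2: an invisible change of the noise.} Fix a non-zero smooth $\varphi_0\ge0$ with compact support in $(0,1)$. Put
\[
\varphi(t)=\varphi_0\Big(\frac{t-t_-}\tau\Big),\qquad\kappa=\|\ddot\varphi+\gamma\dot\varphi\|_{L^2(I)}\le C\tau^{-3/2},\qquad\chi=\frac{\ddot\varphi+\gamma\dot\varphi}\kappa.
\]
Both $\chi$ and $e^{\gamma t}\chi$ are derivatives of functions with compact support in $I$, so both have integral zero. Let $\zeta=\int\chi\,\mathrm dB^{(2)}$, where $B^{(2)}$ is the second coordinate of $B$. Let $\zeta'$ be a standard Gaussian independent of everything else. With $\mathbf e=(0,1)$, define
\[
B^\circ_t=B_t-\zeta\,\mathbf e\int_0^t\chi(s)\,\mathrm ds,\qquad B'_t=B_t^\circ+\zeta'\,\mathbf e\int_0^t\chi(s)\,\mathrm ds.
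\]
Let $\cG$ be generated by $X_0$, the seed and $B^\circ$. The variable $\zeta$ is a standard Gaussian independent of $\cG$. Hence $B$ and $B'$ are Brownian motions that are conditionally independent and identically distributed given $\cG$. Let $X'$ solve \eqref{sde} from $X_0$ with noise $B'$, and define $z'$, $\xi'$ and $\cC'$ accordingly.

A query outside $I$ has the same answer for $B$ and $B^\circ$. So the runs of the method on these two paths coincide until a query falls in $I$. It follows that $\cU\in\cG$ and that $\hat X\one_\cU$ is $\cG$-measurable.

\emph{Step 3: the initial separation.} We have $X=X'$ up to time $t_-$. Suppose that both stay in $O'$ on $[t_-,t_+]$. Then $\Delta=z'-z$ solves
\[
\ddot\Delta+\gamma\dot\Delta+H_t\Delta=b\,(\ddot\varphi+\gamma\dot\varphi),\qquad b=\sigma(\zeta'-\zeta)/\kappa,
\]
where $H_t\in[\frac12,14\Omega^2]$ is a difference quotient of $h_2$. The remainder $\varrho=\Delta-b\varphi$ has zero initial data and satisfies $\ddot\varrho+\gamma\dot\varrho+H_t\varrho=-bH_t\varphi$. By \eqref{tau},
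\[
\Big|\dot\varrho(t)+b\int_{t_-}^tH_s\varphi(s)\,\mathrm ds\Big|\le\tfrac14\sup_I|\dot\varrho|,\qquad t\in[t_-,t_+].
\]
Put $J=|b|\int_IH_s\varphi(s)\,\mathrm ds$. The last bound gives first $\sup_I|\dot\varrho|\le\frac43J$, and then $|\dot\varrho(t_+)|\ge\frac23J$. Since $\dot\varphi(t_+)=0$ and $J\ge c|b|\tau$, we obtain
\begin{equation}\label{seed}
|\xi_{t_+}-\xi'_{t_+}|\ge|\dot\Delta(t_+)|\ge c\,\tau^{5/2}|\zeta-\zeta'|.
\end{equation}

\emph{Step 4: amplification.} After $t_+$ the increments of $B$ and $B'$ coincide. They are independent of $X_0$, of $\zeta'$ and of $B$ up to time $t_+$. We may therefore apply Lemma \ref{separate} conditionally at $t_+$, using \eqref{rescale}, over the rescaled time $\Omega(T-t_+)\ge Kn$. As $\mu<1$, we have $\E|\zeta-\zeta'|^{-\mu}<\infty$. With \eqref{seed} this gives
\[
\E\big[|\xi_T-\xi_T'|^{-\mu}\one_{\cC\cap\cC'}\big]\le CK^{1/2}\big(1+e^{-cK^{2/3}n}\tau^{-5/2}\big).
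\]
Now $K^{2/3}n\ge\max\{C_1\log N,\ K_0^{2/3}n\}$. By \eqref{tau}, the bracket is at most $2$ once $C_1$ and $K_0$ are large. Since $|\xi_T-\xi_T'|\le\Omega|X_T-X_T'|$,
\[
\E\big[|X_T-X_T'|^{-\mu}\one_{\cC\cap\cC'}\big]\le C\Omega^2\le Ce^{2n}.
\]
Lemma \ref{copies} and \eqref{UC} yield $\E|X_T-\hat X|\ge e^{-Cn}$. Finally $n+1\le C\Lambda$, because $\Lambda\ge\log2$.
\end{proof}

In the next three proofs it suffices to take $d=2$. For $d>2$, add half the squared norm of the remaining coordinates to $u$, and regard their initial data and Brownian motions as part of the seed.

\begin{proof}[\textbf{Proof of Theorem \ref{thm-two}}]
Take $R_j=S_j=128^j$ and $K_j=128\bar K$, with $\bar K\ge K_0$. Then \eqref{params} holds with $l=2$ and $L_0=(128\bar K)^4$, so Lemma \ref{class} applies. Given $\gamma\ge1$, choose $j$ with $S_j\le\gamma<S_{j+1}$. Lemma \ref{valleys} provides a valley with
\[
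U\le22\gamma^2,\qquad\bar K\le\Omega_j/\gamma\le256\bar K.
\]
Hence $\Lambda\le22\gamma^2+\log(512\bar K\gamma)+\bar K^{-2/3}\log N$. The constant $C$ in Proposition \ref{main} depends only on $\beta$. Choosing $\bar K$ with $C\bar K^{-2/3}\le\alpha$ gives both claims.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm-l}}]
We choose indices $k_0<k_1<\cdots$ and set
\[
K_j=j+1,\qquad S_j=\gamma_{k_j},\qquad R_j=K_j^{1+2/l}S_j^{2/l}.
\]
Recall that $l>2$, $\gamma_k\to\infty$ and $\gamma_k^{4/l}/\log N_k\to0$. With $S_{-1}:=1$, each $k_j$ can thus be taken so large that
\[
128S_{j-1}\le R_j\le S_j,\qquad R_j^2\le\frac{\log N_{k_j}}{j+1}.
\]
Then \eqref{params} holds with $L_0=1$. For $\gamma=\gamma_{k_j}$, Lemma \ref{valleys} provides a valley with $U\le22R_j^2$, $\Omega_j\le2R_j^{l/2}$ and $\Omega_j/\gamma\ge j+1$. Therefore $\Lambda=o(\log N_{k_j})$ as $j\to\infty$. Proposition \ref{main} gives $e_\infty(u,\gamma_{k_j},N_{k_j})\ge N_{k_j}^{-o(1)}$.
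\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor}}]
(i) In the two preceding proofs we have $\Omega_j\le256\bar K\gamma$ and $\Omega_j\le2(\log N_{k_j})^{l/4}$, respectively. So the condition $\epsilon\le\Omega_j^{-4}/600$ of Lemma \ref{valleys} holds, in the second case for large $j$. The proofs then apply to $u_\epsilon$ unchanged.

(ii) Use the valley from the proof of Theorem \ref{thm-two}. Take $x\in O$, and let $x'$ differ from $x$ only in the coordinate $\dot z$. Let $\cC$ and $\cC'$ be the events that $X^x$ and $X^{x'}$ stay in $O'$ on $[0,t]$. The set $O'$ is open and paths depend continuously on the initial point. Hence $\PP(\cC\cap\cC')\to\PP(\cC)\ge ce^{-C\gamma t}$ as $x'\to x$. Lemma \ref{separate} gives
\[
\E\big[|X^x_t-X^{x'}_t|^{-\mu}\one_{\cC\cap\cC'}\big]\le C\Omega^2\big(1+e^{-c\bar K^{2/3}\gamma t}|x-x'|^{-\mu}\big).
\]
By \eqref{holder}, the upper limit in (ii) is at least $c_\gamma\exp\big((c\bar K^{2/3}-C)\gamma t\big)$, with $c,C$ depending only on $\beta$. Increase $\bar K$ if necessary.
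\end{proof}

\section{Proofs of Section \ref{sec-up}}\label{app-up}
\begin{proof}[\textbf{Proof of Lemma \ref{moments}}]
Consider a process with $\mathrm dx=v\,\mathrm dt$ and $\mathrm dv=(-\gamma v-h(x)+b_t)\,\mathrm dt+\sigma\,\mathrm dB$. Write $\tilde x=x+2v/\gamma$. It\^o's formula gives
\[
\mathrm d\cV=\frac1\gamma\Big(-|v|^2-\langle h(x),x\rangle+\langle\tilde x,b_t\rangle+\frac{2d}\beta\Big)\mathrm dt+\sqrt{\frac2{\beta\gamma}}\,\langle\tilde x,\mathrm dB\rangle.
\]
The quadratic variation rate is at most $8\cV/(\beta\gamma)$. By \eqref{diss} there is $c_0\in(0,\frac12]$ such that the drift is at most $(C-4c_0\cV)/\gamma$ as long as $\langle\tilde x,b_t\rangle\le1$. Let $a_1\le\min\{1,c_0\beta/2\}$. Under the same condition,
\[
\exp\big(a_1e^{-2c_0(\lambda-t)/\gamma}\,\cV-Ct/\gamma\big),\qquad0\le t\le\lambda,
\]
has non-positive drift. The diffusion corresponds to $b=0$, and so it satisfies
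\begin{equation}\label{onestep}
\E\big[e^{a_1\cV(Z_{n+1})}\,\big|\,Z_0,\dots,Z_n\big]\le\exp\big(a_1(1-c_0\lambda/\gamma)\cV(Z_n)+C\lambda/\gamma\big).
\end{equation}

One step of the algorithm, before projection, corresponds to $b_t=h(x_t)-h(x_0)$ with $\|(x_0,v_0)\|_\gamma\le r$. Stop when the Brownian increment first has norm one. Until then, and for $t\le\lambda$,
\[
|v_t|\le|v_0|+\lambda|h(x_0)|+2\sigma\le C\gamma r,\qquad|x_t-x_0|\le C\lambda\gamma r.
\]
Hence $|\langle\tilde x,b_t\rangle|\le C\lambda\gamma r^{l+2}\le1$ for small $\lambda$. The projection does not increase $\cV$, because $\cV$ is convex and $\cV\ge r^2/4\ge\cV(0)$ outside the ball. So the event that no stopping occurs contributes at most the right side of \eqref{onestep}. Its complement has probability at most $Ce^{-c/\lambda}$, and $\cV\le Cr^{l+2}$ after projection. It therefore contributes at most $\lambda/\gamma$ for small $\lambda$. Thus \eqref{onestep} holds for the algorithm with $C$ increased by one.

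We have $\cV\le C(1+u+|v|^2)$, so $\E e^{a_1\cV(Z_0)}\le C$ for small $a_1$ by Assumption \ref{A3}. By \eqref{onestep} and Jensen's inequality, $M_n=\E e^{a_1\cV(Z_n)}$ satisfies $M_{n+1}\le M_n^{1-c_0\lambda/\gamma}e^{C\lambda/\gamma}$. Hence $M_n\le\max\{M_0,e^{C/c_0}\}$. The second bound follows with $a_2=a_1c_0$, since \eqref{onestep} makes
\[
\exp\Big(a_1\cV(Z_n)+\frac\lambda\gamma\sum_{k=j}^{n-1}\big(a_2\cV(Z_k)-C\big)\Big),\qquad n\ge j,
\]
a supermartingale.

For the diffusion the argument works with any step in $(0,1]$, so all moments of $\theta_t$ are uniformly bounded. The same follows for
\[
V_t=e^{-\gamma t}V_0-\int_0^te^{-\gamma(t-s)}h(\theta_s)\,\mathrm ds+\sigma\int_0^te^{-\gamma(t-s)}\,\mathrm dB_s,
\]
because the last term is Gaussian with covariance at most $\beta^{-1}I$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lip}}]
Write $h(x)-h(x')=H(x-x')$, where $H$ is symmetric and
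\[
2mI\le H\le\bar LI,\qquad\bar L=L(1+|x|+|x'|)^l.
\]
Use the coordinates $e=x-x'$ and $f=e+2(v-v')/\gamma$, in which $\|\cdot\|_\gamma$ is Euclidean. Expanding the $\psi_i$ shows that one step multiplies $(e,f)$ by $I+\lambda\mathsf M+\mathcal O(\lambda^2(\gamma^2+\bar L))$, where
\[
\mathsf M(e,f)=\Big(\frac\gamma2(f-e),\ -\frac\gamma2(f-e)-\frac2\gamma He\Big).
\]
The norm of $\mathsf M$ is at most $C(\gamma+\bar L)$, and
\begin{align*}
\langle\mathsf M(e,f),(e,f)\rangle&=-\frac1{2\gamma}\Big(\langle f-e,(\gamma^2I-H)(f-e)\rangle+\langle f+e,H(f+e)\rangle\Big)\\
&\le\frac{\Gamma-2m}\gamma\,(|e|^2+|f|^2).
\end{align*}
The one-step matrix thus has norm at most $1+(\Gamma-2m)\lambda/\gamma+C\lambda^2(\gamma+\bar L)^2$. Since $\gamma\le\lambda^{-1/5}$ and $\bar L\le L(1+2r)^l$, the last term is at most $m\lambda/\gamma$ for small $\lambda$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{local}}]
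Both $X_{n\lambda}-\Pi X_{n\lambda}$ and $\Psi_n(X_{n\lambda})-\Psi_n(\Pi X_{n\lambda})$ have $\|\cdot\|_\gamma$-norm at most
\[
C(1+\|X_{n\lambda}\|_\gamma)^{l+1}\one_{\{\|X_{n\lambda}\|_\gamma>r\}}.
\]
By Lemma \ref{moments} and the Cauchy--Schwarz inequality, this has $L^4$ norm at most $Ce^{-a_1r^2/32}\le C\lambda^3$.

The position and velocity components of $\Psi_n(X_{n\lambda})-X_{(n+1)\lambda}$ are
\[
\int_{n\lambda}^{(n+1)\lambda}\psi_i((n+1)\lambda-s)\big(h(\theta_s)-h(\theta_{n\lambda})\big)\,\mathrm ds,
\]
with $i=1$ and $i=0$ respectively. Assumption \ref{A2} and Lemma \ref{moments} give $\|h(\theta_s)-h(\theta_{n\lambda})\|_{L^4}\le C\lambda$. The two components therefore have $L^4$ norms at most $C\lambda^3$ and $C\lambda^2$. The claim follows since $\lambda\le1/\gamma$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm-up}}]
Let the algorithm start from $\Pi X_0$. Let the diffusion start either from $X_0$ or from an independent variable with law $\pi_\beta$. Choose the constants of Lemma \ref{moments} to cover both cases, and put $r_*^2=96/a_1$.

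Let $\Delta_n=\|\bar X_n-\Pi X_{n\lambda}\|_\gamma$, and let $\Gamma_n$ be the quantity in Lemma \ref{lip} for this pair of points. Since $\Pi$ is non-expansive, $\Delta_{n+1}\le e^{(\Gamma_n-m)\lambda/\gamma}\Delta_n+\ell_n$. Hence
\begin{equation}\label{sum}
\Delta_n\le F_{0,n}\Delta_0+\sum_{j=1}^nF_{j,n}\,\ell_{j-1},\qquad F_{j,n}=\exp\Big(\frac\lambda\gamma\sum_{k=j}^{n-1}(\Gamma_k-m)\Big).
\end{equation}
We claim that, for $\gamma_*$ large,
\begin{equation}\label{factor}
\|F_{j,n}\|_{L^4}\le Ce^{-m(n-j)\lambda/(2\gamma)}.
\end{equation}
If $l\ge2$, a large $\gamma_*$ ensures $\gamma^2\ge L(1+2r)^l+2m$, so all $\Gamma_k$ vanish.

If $l<2$, fix $\kappa\in(0,a_2/8]$. By Young's inequality there is $\gamma_*(\kappa)$ such that $\gamma\ge\gamma_*$ implies
\[
\Gamma_k\le\kappa\big(\cV(\bar X_k)+\cV(X_{k\lambda})\big).
\]
The Cauchy--Schwarz and Jensen inequalities and Lemma \ref{moments} then give
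\[
\E F_{j,n}^4\le e^{-4m(n-j)\lambda/\gamma}\big(Ce^{C(n-j)\lambda/\gamma}\big)^{8\kappa/a_2}.
\]
As $C$ and $a_2$ do not depend on $\gamma$, a small $\kappa$ yields \eqref{factor}.

Combining \eqref{sum}, \eqref{factor} and Lemma \ref{local}, we get
\[
\|\Delta_n\|_{L^2}\le Ce^{-m\lambda n/(2\gamma)}\|\Delta_0\|_{L^4}+C\lambda.
\]
By Lemma \ref{local}, the same bound holds with $X_{n\lambda}$ in place of $\Pi X_{n\lambda}$ on the left. For the common start, $\Delta_0=0$, which gives the first estimate. For the stationary start, $\|\Delta_0\|_{L^4}\le C$ and $\theta_{n\lambda}\sim\mu_\beta$, which gives the second.
\end{proof}

\section{Table of constants}
\begin{center}
\begin{tabular}{lll}
\toprule
Constant & Role & Depends on\\
\midrule
$\mu$ & order of the negative moment & absolute\\
$a,\ \delta_0,\ K_0$ & annulus width, noise and frequency thresholds & $\beta$\\
$C_1,\ C_2$ & length and cost of the stay in a valley & $\beta$\\
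$\bar K$ & frequency-to-friction ratio in Theorem \ref{thm-two} & $\alpha,\ \beta$\\
$a_1,\ a_2$ & exponential moments & $u,\ \beta,\ \mathcal L(X_0)$\\
$r_*,\ \gamma_*,\ \lambda_0$ & parameters of pKLMC2 & $u,\ \beta,\ \mathcal L(X_0)$\\
\bottomrule
\end{tabular}
\end{center}

\begin{thebibliography}{99}
\bibitem{Bax} P. H. Baxendale. Instability of a nonlinear oscillator with small friction and small additive noise. arXiv:2606.11389, 2026.
\bibitem{BG} P. H. Baxendale and L. Goukasian. Lyapunov exponents for small random perturbations of Hamiltonian systems. \emph{Ann. Probab.} 30, 2002.
\bibitem{BS} P. H. Baxendale and D. W. Stroock. Large deviations and stochastic flows of diffeomorphisms. \emph{Probab. Theory Related Fields} 80, 1988.
\bibitem{BIK} W.-J. Beyn, E. Isaak and R. Kruse. Stochastic C-stability and B-consistency of explicit and implicit Euler-type schemes. \emph{J. Sci. Comput.} 67, 2016.
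\bibitem{TULA} N. Brosse, A. Durmus, \'E. Moulines and S. Sabanis. The tamed unadjusted Langevin algorithm. \emph{Stochastic Process. Appl.} 129, 2019.
\bibitem{CLW} Y. Cao, J. Lu and L. Wang. Complexity of randomized algorithms for underdamped Langevin dynamics. arXiv:2003.09906, 2020.
\bibitem{CCHT} C. Chen, X. Chen, J. Hong and M. V. Tretyakov. Explicit geometric integrators for Langevin equations with superquadratic potentials. arXiv:2611.19791, 2026.
\bibitem{CCBJ} X. Cheng, N. S. Chatterji, P. L. Bartlett and M. I. Jordan. Underdamped Langevin MCMC: a non-asymptotic analysis. \emph{COLT}, 2018.
\bibitem{DW} L. Dai and X. Wang. Perturbation estimates for order-one strong approximations of SDEs without globally monotone coefficients. arXiv:2401.00385, 2024.
\bibitem{DR} A. S. Dalalyan and L. Riou-Durand. On sampling from a log-concave density using kinetic Langevin diffusions. \emph{Bernoulli} 26, 2020.
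\bibitem{HL} S. Huang and X. Li. Exponential contraction for underdamped Langevin diffusions with superlinear forces. arXiv:2608.10876, 2026.
\bibitem{HJ} M. Hutzenthaler and A. Jentzen. On a perturbation theory and on strong convergence rates for stochastic ordinary and partial differential equations with nonglobally monotone coefficients. \emph{Ann. Probab.} 48, 2020.
\bibitem{JMY} A. Jentzen, T. M\"uller-Gronbach and L. Yaroslavtseva. On stochastic differential equations with arbitrary slow convergence rates for strong approximation. \emph{Commun. Math. Sci.} 14, 2016.
\bibitem{JLS} T. Johnston, I. Lytras and S. Sabanis. Kinetic Langevin MCMC sampling without gradient Lipschitz continuity -- the strongly convex case. arXiv:2301.08039, 2023.
\bibitem{LM} I. Lytras and P. Mertikopoulos. Contractive kinetic Langevin samplers beyond global Lipschitz continuity. arXiv:2509.12031, version of November 2026.
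\bibitem{MSH} J. C. Mattingly, A. M. Stuart and D. J. Higham. Ergodicity for SDEs and approximations: locally Lipschitz vector fields and degenerate noise. \emph{Stochastic Process. Appl.} 101, 2002.
\bibitem{Mon23} P. Monmarch\'e. Almost sure contraction for diffusions on $\R^d$. Application to generalized Langevin diffusions. \emph{Stochastic Process. Appl.} 161, 2023.
\bibitem{Mon26} P. Monmarch\'e. Long-time $L^p$ Wasserstein contraction for diffusion processes without global dissipativity. arXiv:2603.00773, 2026.
\bibitem{MY} T. M\"uller-Gronbach and L. Yaroslavtseva. A note on strong approximation of SDEs with smooth coefficients that have at most linearly growing derivatives. arXiv:1707.08818, 2017.
\bibitem{PW} M. A. Pinsky and V. Wihstutz. Lyapunov exponents of nilpotent It\^o systems. \emph{Stochastics} 25, 1988.
\bibitem{WZ} Z. Wang and Y. Zhang. Tamed stochastic gradient Hamiltonian Monte Carlo. arXiv:2607.14862, 2026.
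\bibitem{Yar} L. Yaroslavtseva. On non-polynomial lower error bounds for adaptive strong approximation of SDEs. \emph{J. Complexity} 42, 2017.
\end{thebibliography}
\end{document}
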